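\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\iu}{\mathrm{i}}

\title{Quasi-Optimal Navigation in Sphere Worlds: A Short Proof of an Amended Planar Theorem and a Counterexample in Higher Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheniouni, Tayebi and Berkane proposed a feedback for sphere worlds built from successive projections onto the cones enclosing the obstacles. Their main theorem states that, in any dimension, it drives every non-equilibrium state to the destination along a quasi-optimal path, provided that no obstacle meets the central half-line of another. We show that this is false for every $n\geq3$. In $\R^3$, four balls can trap an open set of initial states. In the plane, we give a short proof of all four assertions of the theorem under three conventions: obstacles are selected in their order along the line of sight, the assumption is imposed on entire half-lines, and the final straight run counts as a separate maneuver. The counterexample depends on none of these conventions.
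\end{abstract}

\section{INTRODUCTION}
A navigation feedback has to keep a vehicle out of the obstacles and bring it to its destination from as many initial positions as possible. In sphere worlds, almost global convergence is achieved by navigation functions \cite{KR} and by the separating hyperplane method \cite{AK}. Neither method aims at short paths.

In \cite{CTB}, the authors address path length by deflecting the nominal velocity as little as possible around each blocking obstacle in turn. Their main result \cite[Theorem 2]{CTB} asserts convergence and quasi-optimality from every non-equilibrium state, in any dimension. The extended version \cite{CBT} redefines quasi-optimality, claims almost global stability only in the plane, and leaves the region of attraction in higher dimensions undetermined. For a single ball, global convergence along shortest paths is obtained in \cite{hyb} by hybrid feedback.

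This paper looks for a simpler proof of \cite[Theorem 2]{CTB}. No proof at full strength can be given, because the statement fails for all $n\geq3$ (Theorem~\ref{th:space}). For $n=2$ we prove all of its assertions (Theorem~\ref{th:plane}), subject to three departures from the letter of \cite{CTB}. They are marked (C1)--(C3) below and concern the last maneuver, the selection rule and the half-line assumption.

Planar convergence comes from three observations. Sorting the obstacles by tangent length makes the feedback a composition of continuous maps. A turning number then excludes closed paths. Finally, near an undesired equilibrium, no projection can carry the velocity across the central line. The obstacle generations, sub-shadow regions, ancestor sets, one-sided Lipschitz estimate and Chetaev function of \cite{CTB} are not needed, and no result of \cite{CTB} or \cite{CBT} is used.

Several ingredients have precedents. Ordering balls by the power of the viewpoint is a classical device, related to the acyclicity theorem of \cite{Ed}. It is observed in \cite[Remark 2]{CBT} that planar paths consist of common tangents and arcs and are optimal between successive obstacles. Index arguments against closed orbits are standard, and a different contrast between the plane and higher dimensions is found for safety filters in \cite{MCDC}.

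\section{Notations and Preliminaries}
The closed ball with center $c$ and radius $r$ is $\B(c,r)$, and $d(\cdot,\cdot)$ is the Euclidean distance between sets. We use two classical theorems.

\emph{Nagumo's theorem} \cite{Nag}. Let $u$ be a continuous vector field on a compact set $\F\subset\R^n$, lying at each point in the Bouligand tangent cone of $\F$. Then every point of $\F$ is the initial value of a solution of $\dot x=u(x)$ that remains in $\F$ for all $t\geq0$.

\emph{Hopf's theorem} \cite{Hopf}. The unit tangent of a regular simple closed $C^1$ plane curve turns through a total angle of $\pm2\pi$.

\section{Problem Formulation}
Let $n\geq2$ and $m\geq1$. The workspace is $\mathcal W=\B(0,r_0)\subset\R^n$, and the obstacles are $\Ob_i=\B(c_i,r_i)$ for $i\in\mathbb I=\{1,\dots,m\}$.
\begin{assumption}\label{as:1}
Each obstacle lies in the interior of $\mathcal W$.
\end{assumption}
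\begin{assumption}\label{as:2}
No two obstacles meet.
\end{assumption}
These two assumptions hold throughout. The free space $\F$ is $\mathcal W$ with the interiors of the obstacles removed. The destination is any point $x_d\in\F$, and we write $c_0=x_d$ and $\Ob_0=\{x_d\}$. A \emph{solution} is a $C^1$ curve in $\F$ satisfying
\begin{equation}\label{eq:sys}
\dot x=u(x),\qquad t\geq0.
\end{equation}
Theorem~\ref{th:plane} applies to every solution, so uniqueness is not needed.

\begin{definition}\label{def:qo}
A solution converging to $x_d$ is \emph{quasi-optimal} if cutting its path at the points where it leaves an obstacle gives finitely many pieces, each a shortest path in $\F$ between its endpoints.
\end{definition}

\textbf{(C1)} This is the definition of \cite{CTB} with $\varepsilon=0$, the value used in the proof there, except that \cite{CTB} attaches the final straight run to the preceding piece. See Section~\ref{sec:ex}.

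\section{Sets Definition and Obstacles Ordering}
For $x\in\F$, define the \emph{depths}
\[
\ell_0(x)=\|x_d-x\|,\qquad \ell_i(x)=\sqrt{\|c_i-x\|^2-r_i^2},
\]
and the cone of directions enclosing $\Ob_i$,
\[
\K_i(x)=\{v\in\R^n:\ v^\top(c_i-x)\geq\ell_i(x)\|v\|\}.
\]
Its axis is $a_i=(c_i-x)/\|c_i-x\|$ and its half-aperture is $\theta_i=\arcsin(r_i/\|c_i-x\|)$. Expanding $\|x+\ell_iv-c_i\|^2$ gives
\begin{equation}\label{eq:hit}
x+\ell_i(x)v\in\Ob_i\quad\text{for every unit }v\in\K_i(x).
\end{equation}
Since the obstacles are convex and disjoint, we obtain the ordering property:
\begin{itemize}
\item[(O)] The obstacles whose cones contain a given $v\neq0$ have distinct depths. The ray from $x$ along $v$ meets them in order of increasing depth.
\end{itemize}
Fix an obstacle $\Ob_*$, with center $c_*$, of least depth at $x_d$. By (O), no other obstacle meets the convex hull of $\{x_d\}\cup\Ob_*$.

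\section{Control Design}
\subsection{Single Obstacle Case}
The nominal control is $u_d(x)=\gamma(x_d-x)$ with $\gamma>0$. For $v\in\R^n$, put $v^\perp=v-(a_i^\top v)a_i$ and
\begin{equation}\label{eq:xi}
\xi_i(x,v)=v^\perp+\min\Bigl\{a_i^\top v,\ \frac{\ell_i}{r_i}\|v^\perp\|\Bigr\}a_i.
\end{equation}
This map is continuous in $(x,v)$. It fixes every $v$ outside the interior of $\K_i(x)$ and sends $\K_i(x)$ to its boundary. If $v$ makes an angle $\beta\leq\theta_i$ with $a_i$, then $\ell_i/r_i=\cot\theta_i$ gives
\[
\xi_i=v-\|v\|\frac{\sin(\theta_i-\beta)}{\sin\theta_i}a_i,\qquad
\|\xi_i\|=\|v\|\frac{\sin\beta}{\sin\theta_i}.
\]
This is the projection of \cite{CTB}. It annihilates $v$ if $\beta=0$, and otherwise turns $v$ away from $a_i$ by the angle $\theta_i-\beta<\pi/2$.

\subsection{Multiple Obstacles Case}
Start from $u_0=u_d(x)$ and $i_0=0$. If $u_p\neq0$, the \emph{candidates} are the obstacles $\Ob_k$ with $\ell_k<\ell_{i_p}$ and $u_p\in\K_k(x)$. By \eqref{eq:hit}, they meet the segment from $x$ to the point of $\Ob_{i_p}$ at which $u_p$ aims. Select the deepest candidate $\Ob_{i_{p+1}}$ and set
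\begin{equation}\label{eq:rec}
u_{p+1}=\xi_{i_{p+1}}(x,u_p).
\end{equation}
When $u_p=0$ or no candidate remains, put $u(x)=u_p$.

\textbf{(C2)} The deepest candidate is the one whose intersection with the segment is nearest to $\Ob_{i_p}$. For $p=0$ it is the blocking obstacle seen from $x_d$, as in \cite{CTB}. For $p\geq1$, \cite{CTB} minimizes $d(\Ob_k,\Ob_{i_p})$ instead. Where the two rules differ, that of \cite{CTB} can destroy the continuity asserted there. See Section~\ref{sec:ex}.

By (O), the recursion has a closed form. List all the obstacles with $\ell_k(x)<\ell_0(x)$ as $k_1,\dots,k_N$, by nonincreasing depth and with ties in any order. Then
\begin{equation}\label{eq:comp}
u(x)=\xi_{k_N}(x,\cdot)\circ\dots\circ\xi_{k_1}(x,\cdot)\,\bigl(u_d(x)\bigr),
\end{equation}
because each unselected obstacle fixes the vector it receives.

\section{Safety and Stability Analysis}
If $\Ob_i$ is selected at $x$, let $w_i(x)\neq0$ be the vector to which $\xi_i$ is applied. Let $\Lc_i$ be the set of such $x$ at which $w_i(x)$ points to $c_i$, and let $\Lc=\bigcup_i\Lc_i$. The zeros of $u$ form the set $\zeta=\{x_d\}\cup\Lc$. On $\Omega=\F\setminus\zeta$, put $e=u/\|u\|$.

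The set $\Lc$ is nonempty. Indeed, at the free points beyond $\Ob_*$ on the ray from $x_d$ through $c_*$, the obstacle $\Ob_*$ is selected first and $u_d$ points to $c_*$.

A \emph{central half-line} of $\Ob_i$ is a half-line from $c_i$ through a point of $\Lc_i$.
\begin{assumption}\label{as:3}
No central half-line of an obstacle meets another obstacle.
\end{assumption}

\textbf{(C3)} This matches the verbal description of the assumption in \cite{CTB}, with central half-lines defined as in \cite{CBT}. The formula displayed in \cite{CTB} asks only that $\Lc_i\cap\Ob_k=\varnothing$ for $k\neq i$, which Assumption~\ref{as:3} implies.

Theorem 2 of \cite{CTB} makes the following assertions for all $n$.
\begin{itemize}
\item[(S1)] Every solution converges to $\zeta$.
\item[(S2)] The set $\Lc$ is unstable and is a repeller.
\item[(S3)] The point $x_d$ is locally exponentially stable and attracts every solution starting in $\F\setminus\Lc$.
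\item[(S4)] Every solution starting in $\F\setminus\Lc$ is quasi-optimal.
\end{itemize}
Here \emph{repeller} means that $\Lc$ has a neighborhood which every solution starting off $\Lc$ eventually leaves for good.

\begin{lemma}\label{lem:cont}
The feedback \eqref{eq:comp} is continuous, and a solution starts at each point of $\F$. The point $x_d$ is an isolated, locally exponentially stable equilibrium. If $n=2$, then $e$ is $u_d/\|u_d\|$ rotated by a continuous angle $\alpha:\Omega\to\R$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:cont}.
\end{proof}

\begin{lemma}\label{lem:finite}
Let $n=2$ and $x(0)\in\Omega$, and let $[0,T)$, with $T\leq\infty$, be the maximal interval on which the solution stays in $\Omega$. Its path on $[0,T)$ consists of finitely many segments and obstacle arcs, and $x(t)$ tends to a point of $\zeta$ as $t\to T$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:finite}.
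\end{proof}

\begin{lemma}\label{lem:side}
Let $n=2$, let Assumption~\ref{as:3} hold, and let $q\in\Lc_i$. Near $q$, the distance to the line through $q$ and $c_i$ is positive and increasing along solutions in $\Omega$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:side}.
\end{proof}

\begin{theorem}\label{th:plane}
Let $n=2$. Under Assumptions~\ref{as:1}--\ref{as:3} and conventions (C1)--(C3), statements (S1)--(S4) hold, and $\Lc$ has measure zero.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:plane}.
\end{proof}

Lemma~\ref{lem:side} works because a line separates the plane. In space, obstacles that avoid a central half-line can still carry the velocity halfway around it.

\begin{theorem}\label{th:space}
For every $n\geq3$ there is a world with four obstacles in which, whichever candidate is selected at each step of \eqref{eq:rec}, Assumptions~\ref{as:1}--\ref{as:3} hold and some solutions starting in $\F\setminus\Lc$ converge to points of $\Lc_1$. Hence (S2), (S3) and (S4) fail. For $n=3$ these initial states include a nonempty open set, so $x_d$ is not almost globally attractive.
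\end{theorem}
\begin{proof}
See Appendix~\ref{ap:space}.
\end{proof}

Theorem~\ref{th:space} refutes \cite[Theorem 2]{CTB} as written. It allows the original selection rule and satisfies the stronger form of the assumption, and (C1) is irrelevant to solutions that never reach $x_d$. The argument in \cite{CTB} examines $\Lc_i$ only in a cylinder where $\Ob_i$ is the last obstacle selected. In our trap, three more projections follow.

Two parts of the statement survive in all dimensions for the feedback \eqref{eq:comp}. Local exponential stability is in Lemma~\ref{lem:cont}. The set $\Lc$ is also unstable. To see this, recall that only $\Ob_*$ can be selected in the convex hull of $\{x_d\}\cup\Ob_*$. On the hidden part of $\partial\Ob_*$, the control is therefore the tangential component of $\gamma(x_d-c_*)$. The pole farthest from $x_d$ belongs to $\Lc$. From any other point of this hidden part, a solution follows the meridian until $x_d$ is visible and then runs straight to $x_d$.

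\section{Examples}\label{sec:ex}
Two planar examples explain (C1) and (C2). They are not used in the proofs. In both, $\delta>0$ is small.

\emph{The final run.} Take $x_d=0$, $\Ob_1=\B((25,-5),6)$ and $\Ob_2=\B((50,0),5)$, which satisfy Assumption~\ref{as:3}. At $(60,-\delta)$, the projection onto $\Ob_1$ aims above $c_2$. The vehicle passes over $\Ob_2$ and runs to $x_d$ without touching $\Ob_1$. With respect to $\Ob_2$ alone, the route underneath is shorter. So a last maneuver that includes the final run need not be optimal with respect to its obstacle.

\emph{The selection rule.} Take $x_d=(50,1)$, $\Ob_1=\B((41,10),10)$, $\Ob_2=\B((30,1),2)$ and $\Ob_3=\B((20,10),10)$. Near the origin, $\Ob_1$ is selected first and $u_1$ is nearly horizontal. At $(0,\delta)$ both other obstacles are candidates. The rule of \cite{CTB} selects $\Ob_3$, and the slope of $u$ tends to $0$ with $\delta$. At $(0,-\delta)$ only $\Ob_2$ is a candidate, and the slope is close to $-1/30$. That rule therefore gives a discontinuous feedback.

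\section{Conclusion}
Under (C1)--(C3), the planar case of the theorem of \cite{CTB} follows from a depth ordering, a turning number, a sign and an angle estimate. For $n\geq3$ the theorem is false. We have not decided whether (S1) alone holds for $n\geq3$, as is also stated in \cite{CBT}, or whether the weaker formula in (C3) suffices in the plane.

\section*{APPENDIX}
\subsection{Proof of Lemma~\ref{lem:cont}}\label{ap:cont}
Expanding $\|x_d-c_i\|^2\geq r_i^2$ about $x$ gives
\begin{equation}\label{eq:goal}
2(c_i-x)^\top(x_d-x)\leq\ell_0^2+\ell_i^2.
\end{equation}
In particular, $\xi_i$ fixes $u_d$ when $\ell_i=\ell_0$.

Fix $\bar x\in\F$. Strict inequalities between depths persist near $\bar x$. Hence a list valid in \eqref{eq:comp} at a nearby point is valid at $\bar x$, apart from initial entries with $\ell_k(\bar x)=\ell_0(\bar x)$, and these fix $u_d(\bar x)$. Near $\bar x$, the feedback thus takes its values among finitely many continuous compositions that agree at $\bar x$. So it is continuous. For $n=2$, the same argument applies on $\Omega$ to the sum $\alpha$ of the signed turning angles of the factors in \eqref{eq:comp}, each of which lies in $(-\pi/2,\pi/2)$.

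On $\partial\Ob_i\setminus\{x_d\}$ the last factor is $\xi_i$, so $a_i^\top u\leq0$. On $\partial\mathcal W$ the control vanishes or aims at another point of $\mathcal W$. Nagumo's theorem gives existence.

Near $x_d$, only an obstacle containing $x_d$ can be selected. If such an $\Ob_i$ is selected, \eqref{eq:xi} and \eqref{eq:goal} give $\|u-u_d\|\leq a_i^\top u_d\leq\gamma\ell_0^2/r_i$. In all cases $u=-\gamma(x-x_d)+O(\|x-x_d\|^2)$, so $x_d$ is isolated and locally exponentially stable.

\subsection{Planar Tangent Fields}\label{ap:branch}
Let $n=2$. For $x\notin\Ob_k$, let $\tau_k^\pm(x)$ be the unit vectors from $x$ toward the two points of tangency on $\Ob_k$. For $k=0$, both point to $x_d$. These fields are smooth and locally constant along their own lines.

Suppose that a continuous field takes its values among the $\tau_k^\pm$ near a point $\bar x$ lying outside the corresponding $\Ob_k$. Close enough to $\bar x$, it uses only those $\tau_k^\pm$ that agree with it at $\bar x$. We call these its \emph{branches} at $\bar x$. This applies to $e$ at the points of $\Omega$ that lie in no obstacle.

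It also applies to the direction of $w_i$ when $\Ob_i$ is selected at $\bar x$. Let $w$ be the feedback computed from only the obstacles with $\ell_k(\bar x)>\ell_i(\bar x)$. It is continuous by Lemma~\ref{lem:cont}. By (O), the cone of an obstacle tied with $\Ob_i$ at $\bar x$ does not contain $w$ at or near $\bar x$. Near $\bar x$, therefore, $\Ob_i$ is selected exactly when $w\in\K_i$, and then $w_i=w$. Every branch $\tau=\tau_k^\pm$ has $\ell_k>\ell_i$. By \eqref{eq:hit}, its point of tangency $\bar x+\ell_k\tau$ lies \emph{at or beyond the far end of the chord} that its ray cuts from $\Ob_i$.

\subsection{Proof of Lemma~\ref{lem:finite}}\label{ap:finite}
Parametrize the path by arc length, so that $x'=e(x)$.

\emph{The path is straight off the obstacles.} Let $\bar x$ be a point of the path in no obstacle, and let $\Lambda$ be the line through $\bar x$ along $e(\bar x)$. Near $\bar x$, each branch of $e$ equals $e(\bar x)$ on $\Lambda$. Hence $\|e(x)-e(\bar x)\|\leq C\,d(x,\Lambda)$ for some constant $C$. By Gronwall's inequality, the path stays on $\Lambda$ near $\bar x$.

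\emph{The path never revisits a point.} Otherwise it contains a simple closed curve $\Gamma\subset\Omega$, which is $C^1$ because its tangent is $e$. By Hopf's theorem, $e$ turns through $\pm2\pi$ along $\Gamma$. Since $\alpha$ is single-valued, so does $u_d$. Thus $\Gamma$ winds around $x_d$ and meets the ray from $x_d$ through $c_*$. It cannot do so beyond $\Ob_*$, where $u=0$. Nor can it do so before $\Ob_*$, where $u=u_d$ and the path would run straight to $x_d$. This is a contradiction.

A $C^1$ path in $\F$ is tangent to any obstacle that it touches at an interior parameter. So each maximal straight part, except possibly the first and the last, is a common tangent segment of two obstacles. There are finitely many such segments, and each is used at most once. The rest of the path consists of finitely many arcs, none longer than its circle. The length is therefore finite, and $x(t)$ has a limit as $t\to T$. This limit is a zero of $u$, by maximality if $T<\infty$ and by continuity of $u$ if $T=\infty$.

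\subsection{Proof of Lemma~\ref{lem:side}}\label{ap:side}
Let $\Lambda$ be the line in question, and put $a=a_i(q)$. Since $w_i(q)$ is interior to $\K_i(q)$, Appendix~\ref{ap:branch} shows that $\Ob_i$ is selected at every $x\in\F$ near $q$. If $x\in\Lambda$, then every branch of $w_i$ equals $a$, so $u(x)=0$.

Now let $x\in\Omega$ be near $q$, and let $\nu$ be the unit normal of $\Lambda$ pointing to the side of $x$. We show that $\nu^\top u(x)>0$.

The line through $x$ along $w_i(x)$ and the line $\Lambda$ are nearby tangents of the same $\Ob_k$, where $k=0$ is allowed. They cross near the point of tangency, hence beyond $c_i$. So $w_i(x)$ passes $c_i$ on the side of $x$, and $w_i^\perp/\|w_i^\perp\|$ is close to $\nu$. Since $a_i(x)$ is close to $a$, formula \eqref{eq:xi} gives $\nu^\top\xi_i(x,w_i(x))>0$.

An obstacle $\Ob_j$ selected after $\Ob_i$ at $x$ satisfies $\ell_j(q)\leq\ell_i(q)<\|c_i-q\|$. Both points $q\pm\ell_j(q)a$ therefore lie on the central half-line of $\Ob_i$ through $q$. By \eqref{eq:hit} and Assumption~\ref{as:3}, neither $a$ nor $-a$ belongs to $\K_j(q)$, and the same holds at $x$. The connected set $\K_j(x)\setminus\{0\}$ thus lies strictly on one side of $\R a$. Since $\xi_j$ maps this cone into itself and $u(x)\neq0$, it preserves the sign of the $\nu$-component. Hence $\nu^\top u(x)>0$.

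\subsection{Proof of Theorem~\ref{th:plane}}\label{ap:plane}
\emph{Convergence.} Let $x(0)\in\Omega$. The limit in Lemma~\ref{lem:finite} is not in $\Lc$, since the distance in Lemma~\ref{lem:side} cannot tend to zero. So it is $x_d$. Together with Lemma~\ref{lem:cont}, this proves (S3). A solution either stays in $\Lc$ or is eventually covered by (S3), which proves (S1).

The set $\Lc$ lies in finitely many lines, namely those through a center $c_i$ that contain $x_d$ or are tangent to another obstacle. It therefore has measure zero, and $\F\setminus\Lc$ is dense in $\F$. The complement of a small ball about $x_d$ is a neighborhood of $\Lc$ that every solution starting in $\F\setminus\Lc$ leaves for good. This proves (S2).

\emph{Quasi-optimality.} By Lemma~\ref{lem:finite}, there are finitely many pieces. A piece that is not a segment consists of a possibly trivial tangent segment followed by a nontrivial arc of some $\partial\Ob_i$. After a reflection, it runs clockwise about $c_i$. We show that it sweeps an angle of at most $\pi$ about $c_i$.

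At an interior point $x$ of the piece, let $j$ be the last index in the recursion. Since $e\in\K_i(x)$ and no candidate remains, $\ell_j\leq\ell_i$. The point $x+\ell_je\in\Ob_j$ is then interior to the piece, which forces $j=i$. Thus $w_i$ is defined along the piece, and it makes a counterclockwise angle $\beta\in(0,\theta_i]$ with $a_i$.

Write the direction of $w_i$ as $\tau=(\cos\vartheta,\sin\vartheta)$, and put $\nu=(-\sin\vartheta,\cos\vartheta)$ and $b=\nu^\top(x-c_i)\in(0,r_i]$. As a continuous selection of finitely many $C^1$ functions of arc length, $\vartheta$ is locally Lipschitz, and almost everywhere its derivative is that of a branch $\tau_k^\pm$. For that branch $\nu^\top(x-c_k)$ is constant. Differentiating this quantity, and then $b$, gives
\begin{align*}
-\vartheta'\ell_k&=\nu^\top e=\sin(\theta_i-\beta)\geq0,\\
b'&=-\vartheta'\bigl(\ell_k-\tau^\top(c_i-x)\bigr)\geq-\vartheta'\sqrt{r_i^2-b^2}.
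\end{align*}
The last inequality is the chord property of Appendix~\ref{ap:branch}. So $b$ is nondecreasing. Once $b=r_i$, we have $\beta=\theta_i$ and $\vartheta$ is constant. Hence $\vartheta$ decreases by at most $\int_0^{r_i}(r_i^2-b^2)^{-1/2}db=\pi/2$. The polar angle of $a_i$ is $\vartheta-\beta$ with $0<\beta\leq\pi/2$, so it decreases by at most $\pi$.

In polar coordinates $(\rho,\varphi)$ about $c_i$, the Cauchy--Schwarz inequality shows that every path in $\{\rho\geq r_i\}$ satisfies
\[
ds\geq r_i\,|d\varphi|+\sqrt{1-r_i^2/\rho^2}\,|d\rho|,
\]
with equality on the circle and on its tangents. Along our piece, $\rho$ and $\varphi$ are monotone and $\varphi$ changes by at most $\pi$. The piece therefore minimizes the integral of each term on the right among paths with the same endpoints. This proves (S4).

\subsection{Proof of Theorem~\ref{th:space}}\label{ap:space}
Identify $\R^3$ with $\mathbb C\times\R$, and call the last coordinate the height. For $n>3$, regard $\R^3$ as a subspace and use $n$-dimensional balls with the same centers and radii. Solutions in $\R^3$ are then solutions in $\R^n$, and Step 3 below is valid in every dimension.

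\emph{Step 1: four discs.} Put $\omega=\frac13\exp(\iu\pi/3)$ and
\[
z_k=\omega^{k-1},\qquad \mu_1=0,\qquad \mu_k=2z_{k-1}-z_k\ \ (k\geq2).
\]
For $k=1,\dots,4$, let $D_k$ be the closed disc with center $\mu_k$ and with $z_k$ on its boundary. Then $D_1$ is the unit disc, $D_2$ has squared radius $28/9$, $D_3=\omega D_2$ and $D_4=\omega^2D_2$. Direct computation gives
\[
\begin{array}{c|ccccc}
z&0&\omega^{-1}&\omega^{-2}&\mu_3&\mu_4\\ \hline
9|z-\mu_2|^2&31&49&868&217/9&2821/81
\end{array}
\]
and $|\mu_k|^2=31/9^{k-1}$ for $k\geq2$. Consequently:
\begin{itemize}
\item[(a)] $0\notin D_2\cup D_3\cup D_4$, $z_1\notin D_3\cup D_4$, and $z_2\notin D_4$;
\item[(b)] $\mu_k\neq0$ and $\mu_k\notin\partial D_j$ for $1\leq j<k$.
\end{itemize}

Let $P$ be the composition of the radial projections from $\mu_k$ onto $\partial D_k$, for $k=2,3,4$ in this order. Since $z_{k-1}$ is the midpoint of $\mu_k$ and $z_k$, the $k$th projection sends it to $z_k$. Its derivative there is twice the orthogonal projection onto the tangent of $D_k$ at $z_k$. In particular, $P(1)=z_4=-1/27$.

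The outer unit normals of the $D_k$ at the $z_k$ are $N_1=1$, $N_2=(-5+\iu\sqrt3)/\sqrt{28}$, $N_3=3\omega N_2$ and $N_4=3\omega N_3=(1-3\iu\sqrt3)/\sqrt{28}$. Consecutive normals have inner products $-5/\sqrt{28}$, $1/2$ and $1/2$. Therefore
\[
\frac{d}{d\varphi}P(e^{\iu\varphi})\Big|_{\varphi=0}
=2^3\cdot\frac{-5}{\sqrt{28}}\cdot\frac14\,\iu N_4
=-\frac5{14}(3\sqrt3+\iu).
\]
Dividing by $P(1)$ and taking the imaginary part, we find that $\psi(\varphi)=\arg P(e^{\iu\varphi})$ has $\psi'(0)=135/14$. Hence
\begin{itemize}
\item[(c)] $\psi(0)=\pi$ and $\psi'(0)>1$.
\end{itemize}

\emph{Step 2: four balls.} For $\eta>0$, let $v(z)$ be the unit vector along $(\eta z,1)$, and let $\sigma_k$ be the angle between $v(\mu_k)$ and $v(z_k)$. Take
\[
\Ob_k=\B\bigl(d_kv(\mu_k),\,d_k\sin\sigma_k\bigr),\quad x_d=(0,2),\quad r_0=3,
\]
where $d_1=1$ and $0<d_{k+1}\leq d_k/3$.

The cones $\K_k(0)$ do not depend on the $d_k$. The set $\{z:v(z)\in\K_k(0)\}$ is bounded by an ellipse through $z_k$, whose normalized equation tends to that of $\partial D_k$ as $\eta\to0$. The projection \eqref{eq:xi} keeps a vector in its half-plane through the axis. On the cone, it therefore acts on $z$ as the radial projection from $\mu_k$ onto this ellipse, and it still sends $z_{k-1}$ exactly to $z_k$.

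Fix $\eta$ so small that (a)--(c) hold for the ellipses and that all heights in $\Ob_k$ lie in $(d_k/2,3d_k/2)$. Then $\Ob_0,\dots,\Ob_4$ occupy disjoint, successively lower ranges of height, and $\Ob_k\subset\B(0,2d_k)$ for $k\geq1$. Assumptions~\ref{as:1} and~\ref{as:2} follow.

\emph{Step 3: Assumption~\ref{as:3}.} At every $x$, the selected indices increase. Indeed, suppose that $\Ob_k$ follows $\Ob_j$ with $j<k$, as is the case at the first step, where $j=0$. A segment from $x$ to $\Ob_j$ meets $\Ob_k$, so it ascends, and $x$ is no higher than the top of $\Ob_k$. The next segment joins $x$ to $\Ob_k$, so all of its candidates have index greater than $k$.

It follows that each central half-line of $\Ob_k$ descends from $c_k$, and thus misses the obstacles of smaller index. Moreover, its line contains $x_d$ or is tangent to some $\Ob_j$ with $1\leq j<k$.

For $k=1$ this line is the vertical axis, which misses the other obstacles by (a). For $k=2,3$, (b) shows that the line through $c_k$ and $0$ neither contains $x_d$ nor is tangent to such an $\Ob_j$. The same then holds for every line through $c_k$ that meets a small ball $\B(0,\delta_k)$, where $\delta_k$ depends only on $\Ob_1,\dots,\Ob_k$. Choose successively $d_{k+1}<\delta_k/2$. The obstacles of larger index then lie in this ball, and Assumption~\ref{as:3} holds.

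\emph{Step 4: the trap.} Write $x=(\rho e^{\iu\varphi},h)$, with $\rho>0$ and $(\rho,\varphi,h)$ near $(0,0,0)$. By (a), the only first candidate is $\Ob_1$. The line from $x$ to $x_d$ passes $c_1=(0,1)$ at distance $\rho/\|x-x_d\|$, so $\|u_1\|=\gamma\rho/r_1$. The direction of $u_1$ is
\[
(e^{\iu\varphi}\sin\chi,\ \cos\chi),\qquad \chi=\theta_1(x)-\arctan\frac{\rho}{1-h}.
\]
It is smooth in $(\rho,\varphi,h)$ up to $\rho=0$, and it equals $v(e^{\iu\varphi})$ when $\rho=h=0$.

Each $v(z_{k-1})$ is interior to $\K_k(0)$ and off its axis. With (a), this shows that $\Ob_2,\Ob_3,\Ob_4$ are selected next, each as the only candidate. Their projections are smooth there and positively homogeneous in the vector. Hence $u=\rho\,(U,H)\neq0$, where $U\in\mathbb C$ and $H\in\R$ are smooth in $(\rho,\varphi,h)$ and $U(0,\varphi,0)$ is a positive multiple of $e^{\iu\psi(\varphi)}$. Writing $e^{-\iu\varphi}U=R+\iu G$ turns \eqref{eq:sys} into
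\[
\dot\rho=\rho R,\qquad \dot\varphi=G,\qquad \dot h=\rho H.
\]

At $\rho=h=0$, the argument of $R+\iu G$ is $\psi(\varphi)-\varphi$. By (c), for small $\varphi$ we have $R<0$ there, and $G$ has the sign of $-\varphi$. By continuity, there are constants $\varphi_0,\delta,\kappa,M>0$ such that on the box
\[
0\leq\rho\leq\delta,\qquad|\varphi|\leq\varphi_0,\qquad|h|\leq\delta
\]
we have $R\leq-\kappa$ and $|H|\leq M$, with $\varphi G<0$ on the faces $|\varphi|=\varphi_0$.

Consider the initial states satisfying
\[
0<\rho(0)<\delta,\quad|\varphi(0)|<\varphi_0,\quad|h(0)|+M\rho(0)/\kappa<\delta.
\]
They form a nonempty open subset of $\R^3$, disjoint from $\Lc$ because $u\neq0$ there. While such a solution is in the box, it satisfies $0<\rho(t)\leq\rho(0)e^{-\kappa t}$ and $|h(t)-h(0)|\leq M\rho(0)/\kappa$, and it cannot reach the faces $|\varphi|=\varphi_0$. So it never leaves the box. Thus $\rho\to0$ and $h$ converges, and the solution tends to a point of the vertical axis below $\Ob_1$. That point belongs to $\Lc_1$.

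\end{document}
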